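# Singular Value Turning Points and Deep Network Skip Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count how often the singular values of $M_o+\rho\,\mathrm{Id}$ change direction as $\rho$ grows. This family describes a deep network layer whose skip connection is gradually switched on. For a generic real $n\times n$ matrix, the number of such turning points lies between $n-1$ and $n(n-1)$. We prove that, for a Gaussian matrix, the expected number with $\rho\ge0$ is
$$\frac n\pi\big(\log(32n)+\gamma-3\big)+o(n),$$
where $\gamma$ is Euler's constant. We also find where the turning points lie and the rate at which a singular value turns. The logarithm arises because each doubling of the skip strength, over a range of ratio $\sqrt n$, produces the same number of reversals. As a by-product, we obtain the asymptotic average Euclidean distance degree of the rank-one matrices of trace zero.

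**Keywords:** Skip Connections, Singular Values, Random Matrices, Kac–Rice Formula

## 1 Introduction

Skip connections make deep networks easier to train. To study why, Riedi, Balestriero and Baraniuk [16] interpolate between a plain layer ($\rho=0$) and a residual layer ($\rho=1$). They relate the local shape of the loss to the singular values $s_1(\rho)\ge\dots\ge s_n(\rho)$ of
$$M(\rho)=M_o+\rho\,\mathrm{Id}.$$
Their bounds indicate that the singular values tend to grow with $\rho$. Yet their Figure 2(b), drawn for a $15\times15$ Gaussian matrix, shows curves with several extrema.

This raises a question: *how many times do the singular values turn around, and where?*

The derivative of $s_i$ is the cosine of the angle between its left and right singular vectors [16, Section 4]. We are therefore counting the events at which these two vectors become orthogonal, which we call *turning points*. Let $M_o$ have independent standard normal entries. Our main result, Theorem 12, says that up to an error $o(n)$ the expected number of turning points in any rectangle of the quadrant $\rho\ge0$, $s>0$ is the integral of
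$$k_n(\rho,s)=\sqrt{\frac{2}{\pi^3}}\,\sqrt{4n-4\rho^2-s^2}\;\exp\Big(-\frac{\rho^2s^2}{2(n-\rho^2)}\Big).\tag{1}$$
Here $k_n=0$ outside the ellipse $4\rho^2+s^2<4n$.

Three conclusions follow. First, the expected total on $\rho\ge0$ grows like $\pi^{-1}n\log n$, with an explicit second term. Second, most turning points lie near the hyperbola $\rho s=\sqrt n$, spread evenly on a logarithmic scale. Third, the oscillation lasts until $\rho\approx\sqrt n$, the spectral radius of $M_o$. Shortly after that value all singular values increase (Corollary 7).

Turning points have appeared before in Wilkinson's problem of finding the nearest matrix with a multiple eigenvalue [1]. The closest earlier work is that of Uteshev, Kalinina and Goncharova [17]. They show that the squared heights $s^2$ solve an equation of degree $n(n-1)$, and they count its real roots in examples. For the analogous distance problem among symmetric matrices, there are generically exactly $\binom n2$ critical points [5]. To our knowledge, even the order of growth of the typical number of turning points was unknown.

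Our starting point is the Kac–Rice formula, which leads to the expected absolute value of a determinant. In [11,2], such an expectation is evaluated by recognizing it as the spectral density of a larger matrix. That device does not apply directly here, since our determinant involves a distinguished direction. We overcome this by rotating a few singular vectors, a static counterpart of the local eigenvector mixing in [4]. The resulting turning rate agrees with what the level curvature law of quantum chaos [18,12] would suggest, but we do not assume that law.

Section 2 fixes notation and recalls the tools we need. Section 3 gives deterministic bounds and exact formulas. Section 4 proves an upper bound valid in the whole quadrant, and Section 5 determines the local turning rate. Section 6 combines the two, and Section 7 concludes.

## 2 Background

### 2.1 Notation

**Symmetrization.** For a possibly rectangular matrix $Y$ and a unit vector $w$, set
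$$H_Y=\begin{pmatrix}0&Y^T\\Y&0\end{pmatrix},\qquad d_s(Y)=|\det(H_Y-s)|,\qquad d_s(Y;w)=|w^T\mathrm{adj}(H_Y-s)\,w|.$$
The last quantity is the absolute determinant of $H_Y-s$ compressed to $w^\perp$. Off the spectrum, it equals $d_s(Y)\,|w^T(H_Y-s)^{-1}w|$.

**Gaussian matrices.** A *Gaussian matrix* has independent real $\mathcal N(0,1)$ entries. Put $N=n-1$, let $X$ be an $N\times N$ Gaussian matrix, and set
$$B_t=X+\mathrm{diag}(t,\rho,\dots,\rho),\qquad Z=(n-2)!\,e^{\rho^2+s^2/2},\qquad J_t(w)=\frac{\mathbb E\,d_s(B_t;w)}{Z}.$$
We use three unit vectors of $\mathbb R^N\oplus\mathbb R^N$:
$$w_0=(e_1,e_1)/\sqrt2,\qquad w_1=(e_1,0),\qquad w_2=(e_2,0).$$

**Asymptotics.** Estimates are meant for large $n$, and the constant $C$ may change from line to line. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-D})$ for every $D$.

### 2.2 Classical tools

**Interlacing.** Deleting a row or a column lowers the number of singular values above a given level by $0$ or $1$. A rank-one perturbation changes this number by at most $1$.

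**Gaussian estimates.** An $n\times n$ Gaussian matrix has operator norm above $2\sqrt n+t$ with probability at most $e^{-t^2/2}$ [8]. A polynomial $P$ of degree at most $4$ in Gaussian variables satisfies $\|P\|_2\le C\,\mathbb E|P|$ with an absolute constant [13, Chapters 5–6].

**Kac–Rice formula** [3, Chapter 6]. Let $f$ be a smooth function on a compact Riemannian manifold that depends affinely on a Gaussian vector, and suppose each $\nabla f(x)$ has a density $p_x$. Then the critical points are almost surely nondegenerate. The expected sum of a nonnegative weight $\varphi$ over them is
$$\int p_x(0)\,\mathbb E\big[\varphi\,|\det\nabla^2f(x)|\;\big|\;\nabla f(x)=0\big]\,dx.$$

### 2.3 Local laws

Let $\Lambda$ be real and diagonal with $\|\Lambda\|\le C$, and let $Y=X/\sqrt N+\Lambda$. Write $Yu_j=\lambda_jv_j$ for its singular value decomposition, with $\lambda_1\le\dots\le\lambda_N$. For $\operatorname{Im}z>0$, let $m(z)$ be the unique solution with $\operatorname{Im}m>0$ of
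$$m=\frac1N\operatorname{tr}\frac{\omega}{\Lambda^2-\omega^2},\qquad\omega=z+m.\tag{2}$$
It is the Stieltjes transform of a symmetric probability measure $\mu$ with density $\operatorname{Im}m/\pi$. Define $\tau_j$ by $\mu([0,\tau_j])=j/(2N)$, and set
$$G(z)=(H_Y-z)^{-1},\qquad\Pi(z)=(H_\Lambda-\omega)^{-1},\qquad\chi=\frac{\operatorname{Im}\operatorname{tr}\Lambda^2(\Lambda^2-\omega^2)^{-1}}{N\operatorname{Im}m}.$$
Deterministic quantities at real arguments are limits from above. The *bulk* is the set of reals where $\operatorname{Im}m$ exceeds a fixed positive constant.

**Proposition 1 (Cipolloni, Erdős, Henheik and Schröder [7, Theorems 2.2 and 2.6]).** *Fix $\varepsilon>0$ and a unit vector $w$. The following hold with probability $1-O(N^{-\infty})$. If $\operatorname{Re}z$ is in the bulk and $1/N\le\operatorname{Im}z\le10$, then*
$$\Big|\frac{\operatorname{tr}G(z)}{2N}-m(z)\Big|\le\frac{N^\varepsilon}{N\operatorname{Im}z},\qquad|w^T(G(z)-\Pi(z))w|\le\frac{N^\varepsilon}{\sqrt{N\operatorname{Im}z}}.\tag{3}$$
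*If $\tau_i$ and $\tau_j$ are in the bulk, then*
$$|v_i^T\Lambda u_j-\delta_{ij}\chi(\tau_j)|\le N^{\varepsilon-1/2}.\tag{4}$$

These results are stated in [7] for real or complex entries, with the proofs written out in the complex case. The bounds (3) hold simultaneously in $z$ by the usual grid argument.

## 3 Turning Points of Singular Values

### 3.1 Hard bounds

**Definition 2.** A *turning point* of $M_o$ is a pair $(\rho,s)$ with $s>0$ such that, for some orthonormal vectors $u,v$,
$$M(\rho)u=sv,\qquad M(\rho)^Tv=su.\tag{5}$$
We write $T(\mathcal Q)$ for the number of turning points in a set $\mathcal Q$, and $T$ for their total number.

Since $M_ou=sv-\rho u$, every turning point satisfies
$$\rho^2+s^2\le\|M_o\|^2.\tag{6}$$

**Proposition 3.** *For almost every $M_o$, the turning points are exactly the pairs $(\rho,s_i(\rho))$ with $s_i(\rho)>0$ and $s_i'(\rho)=0$, and*
$$n-1\le T\le n(n-1).$$
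*The upper bound is attained on a set of positive measure.*

*Proof.* Matrices with a repeated singular value form a semialgebraic set of codimension two [14], which almost every line $M_o+\mathbb R\,\mathrm{Id}$ avoids. Then $s_i$ is smooth where it is positive, with $s_i'=u_i^Tv_i$. This gives the first claim. Each of $s_1,\dots,s_{n-1}$ is positive and tends to infinity as $|\rho|\to\infty$, so it has a minimum.

The upper bound follows from [17, Theorems 3.2 and 4.1]. Generically, the discriminant in $\rho$ of $\det(M^TM-z)$ is $z^n$ times a polynomial of degree $n(n-1)$. If there are $k$ turning points of height $s$, then the determinant has $k$ multiple roots at $z=s^2$. The Sylvester matrix then has corank at least $k$, so the discriminant vanishes there to order at least $k$.

Finally, take $M_o=\mathrm{diag}(a_1,\dots,a_n)$ with distinct entries. The graphs of $|a_i+\rho|$ cross in pairs at $\binom n2$ distinct points of positive height. Each crossing is a strict local minimum of one ordered singular value and a strict local maximum of the next. These $n(n-1)$ extrema survive small perturbations of $M_o$. ∎

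### 3.2 Exact formulas for Gaussian weights

From now on, $M_o$ is Gaussian and $\rho\ge0$.

**Lemma 4.** *(i) The mean density of turning points is*
$$K(\rho,s)=\sqrt{2/\pi}\;J_0(w_0).$$
*(ii) Let $\varphi\ge0$ be a function of a number and a list of $N$ numbers. Write $\varphi(s,B)$ for its value at $s$ and the singular values of $B$. For fixed $\rho$,*
$$\mathbb E\sum_i\varphi\big(s_i,(s_j)_{j\ne i}\big)=\int_0^\infty\!\!\int_{-1}^1(1-c^2)^{\frac{n-3}2}e^{s\rho c+\rho^2c^2/2}\;\frac{\mathbb E[d_s(B_{\rho c})\varphi(s,B_{\rho c})]}{\sqrt{2\pi}\,Z}\,dc\,ds.$$
*(iii) Delete the last column of $M(\rho)$. With $r^2=b^2+c^2$, the mean density of the singular values of the resulting matrix is*
$$\nu(\rho,s)=\frac{n-2}{2\pi}\iint_{r<1}(1-r^2)^{\frac{n-4}2}e^{s\rho c+\rho^2r^2/2}\,J_{\rho r}(w_2)\,db\,dc.$$

*Proof.* We apply the Kac–Rice formula three times. Each object counted corresponds to two critical points $\pm(u,v)$, which gives a factor $1/2$. The constants follow from $|S^{k-1}||S^{k-2}|=2(2\pi)^{k-1}/(k-2)!$.

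(i) Consider $f=v^TM_ou$ on the manifold of orthonormal pairs in $\mathbb R^{2n}$. This manifold has dimension $2n-3$ and volume $\sqrt2\,|S^{n-1}||S^{n-2}|$. The Lagrange equations of $f$ are (5).

By invariance, take $(u,v)=(e_1,e_2)$. In an orthonormal frame, the gradient has coordinates $(M_o[2,2]-M_o[1,1])/\sqrt2$ and $M_o[2,j]$, $M_o[j,1]$ for $j\ge3$. The multipliers are $s=M_o[2,1]$ and $\rho=-(M_o[1,1]+M_o[2,2])/2$. These variables are independent, and their joint density at zero gradient is
$$(2\pi)^{-(2n-3)/2}\,e^{-\rho^2-s^2/2}/(\sqrt2\,\pi).$$
Given these variables, the matrix $B$ obtained from $M(\rho)$ by deleting column $1$ and row $2$ has the law of $B_0$. The tangent space is the orthogonal complement of $(v,u)/\sqrt2=w_0$ in $u^\perp\oplus v^\perp$. The Hessian is $H_B-s$ compressed to this space. This proves (i).

(ii) Use $f=v^TM(\rho)u$ on $S^{n-1}\times S^{n-1}$. The variable $c=u^Tv$ carries the measure $|S^{n-1}||S^{n-2}|(1-c^2)^{(n-3)/2}dc$. The vector $(\nabla f,f)$ has identity covariance, with $|\mathbb E\nabla f|^2=2\rho^2(1-c^2)$ and $\mathbb Ef=\rho c$.

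The Hessian is $H_B-s$, where $B:u^\perp\to v^\perp$ is the compression of $M(\rho)$. At a critical point, $B$ carries the other singular values. It is independent of $(\nabla f,f)$, and its mean has singular values $\rho|c|,\rho,\dots,\rho$. This proves (ii).

(iii) Use the same $f$, with $u$ restricted to the unit sphere of $e_n^\perp$. The variables $b=v^Te_n$ and $c=u^Tv$ carry the measure $|S^{n-2}||S^{n-3}|(1-r^2)^{(n-4)/2}db\,dc$. Now $|\mathbb E\nabla f|^2=\rho^2(2-b^2-2c^2)$ and $\mathbb Ef=\rho c$. The compression is $N\times(N-1)$, and its mean has singular values $\rho r,\rho,\dots,\rho$. The same is true of $B_{\rho r}$ without its second column. This proves (iii). ∎

At a turning point, second-order perturbation theory gives $s_i''=-2w_0^T(H_B-s)^{-1}w_0$. Since the Hessian in (i) is almost surely nonsingular, every turning point is a strict local extremum. The only other local extrema are the zeros of $s_n$. These correspond to real eigenvalues of $M_o$, of which there are $O(\sqrt n)$ on average [10].

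## 4 Gaps Between Singular Values Bound the Number of Turning Points

In this section we bound $K$ by a sum of spectral gaps, which telescopes. Let $\Delta_k(Y)=\min(1,\sigma-s)$, where $\sigma$ is the $k$-th smallest of those singular values of $Y$ that exceed $s$. If there is no such value, set $\Delta_k(Y)=1$.

**Lemma 5.** *There is an absolute constant $C$ such that, for all $t$, $\rho$ and $s>0$,*
$$\mathbb E\,d_s(B_0;w_0)\le C\,\mathbb E[d_s(B_t)\Delta_4(B_t)].$$

*Proof.* Write $B_t=\begin{pmatrix}a+t&x^T\\y&A\end{pmatrix}$ and condition on $A$. After rotating $x$ and $y$, we may take $A=\mathrm{diag}(\sigma_j)$. Put $\alpha_j=s/(\sigma_j^2-s^2)$, $\beta_j=\sigma_j/(\sigma_j^2-s^2)$ and
$$F_1=s+\sum\alpha_jx_j^2,\qquad F_2=s+\sum\alpha_jy_j^2,\qquad F_0=\sum\beta_jx_jy_j-a.$$
Taking Schur complements gives $d_s(B_t)=d_s(A)|P|$ and $d_s(B_0;w_0)=d_s(A)|Q|$, where
$$P=F_1F_2-(F_0-t)^2,\qquad Q=\tfrac12(F_1+F_2)-F_0.$$
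Interlacing gives $\Delta_4(B_t)\ge\Delta_2(A)$. Set $b=1/(2\Delta_2(A))$. Since $\|P\|_2\le C\,\mathbb E|P|$, it suffices to prove $b\|Q\|_2\le C\|P\|_2$, with norms taken over $a,x,y$.

Let $\ell=s+\sum\alpha_j$ and $h^2=1+t^2+|\beta|^2$. Then $\|Q\|_2\le|\ell|+|\alpha|+h$. Project $P$ onto the orthogonal polynomials $1$, $a$, $x_jy_j$, $a^2-1$, $ax_jy_j$, $x_jy_jx_ky_k$ ($j<k$) and $(x_j^2-1)(y_k^2-1)$. This yields
$$\begin{aligned}\|P\|_2^2\ge{}&(\ell^2-h^2)^2+\Big[4t^2(1+|\beta|^2)+2+4|\beta|^2+2\sum_{j\ne k}\beta_j^2\beta_k^2\Big]\\&+4\sum_{j,k}(\alpha_j\alpha_k-\delta_{jk}\beta_j^2)^2.\end{aligned}$$
Either $b=1/2$, or two of the $\beta_j$ are at least $b$. In both cases $h\ge b$, and the bracket is at least $b^2h^2$. Hence
$$\|P\|_2\ge bh\ge b^2,\qquad\|P\|_2\ge b\,\big||\ell|-h\big|.$$
These bounds control $bh$ and $b|\ell|$.

Let $\alpha'$ consist of the coordinates of $\alpha$ with $|\alpha_j|>2|\beta_j|$, so that $|\alpha|\le|\alpha'|+2h$. The last sum gives $\|P\|_2\ge|\alpha'|^2$. Together with $\|P\|_2\ge b^2$, this gives $\|P\|_2\ge b|\alpha'|$. ∎

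**Proposition 6 (Upper Bound).** *Let $I(\rho,s)=\int_{-1}^1(1-c^2)^{(n-3)/2}e^{s\rho c+\rho^2c^2/2}dc$. For $a\ge0$ and $0<\delta<1$, with absolute constants,*
$$\int_a^{a+1}K(\rho,s)\,ds\le\frac{C}{I(\rho,a)}\le C\sqrt n\,e^{-a\rho/\sqrt n},\tag{7}$$
$$\int_0^\delta K(\rho,s)\,ds\le C\sqrt n\,\Big(\delta+\mathbb P\big[\#\{i:\delta<s_i(\rho)\le2\delta\}<4\big]\Big).\tag{8}$$

*Proof.* Let $S$ be an interval with left endpoint $a$. Apply Lemma 4(ii) with $\varphi=\mathbf 1_S(s)\Delta_4$, and then Lemma 5. Since $I$ increases in $s$,
$$I(\rho,a)\int_SK\,ds\le C\,\mathbb E\sum_{s_i\in S}\min(1,s_{i-4}-s_i),$$
where $s_j=\infty$ for $j\le0$.

The summands are the lengths of the intervals $[s_i,\min(s_i+1,s_{i-4}))$, which cover no point more than four times. So the sum is at most $8$ when $|S|\le1$. It is at most $8\delta$ when $S=[0,\delta]$ and four singular values lie in $(\delta,2\delta]$.

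Finally, restricting the integral to $n^{-1/2}\le c\le2n^{-1/2}$ shows that $I(\rho,a)\ge e^{a\rho/\sqrt n}/(C\sqrt n)$. ∎

**Corollary 7 (End of the Oscillation).** *Let $\rho_*=\sqrt n+3\sqrt{\log n}$. The expected number of turning points with $\rho\ge\rho_*$ is $O(1/n)$. With probability tending to $1$, every $s_i$ is strictly increasing on $[\rho_*,\infty)$.*

For comparison, bounding the derivative through the smallest eigenvalue of $M_o+M_o^T$, as in [16], gives monotonicity only beyond about $\sqrt{2n}$.

*Proof.* Put $b=3\sqrt{\log n}$. For $\rho\ge\rho_*$ and $b/(2\sqrt n)\le c^2\le b/\sqrt n$,
$$(1-c^2)^{n/2}e^{\rho^2c^2/2}\ge e^{b\sqrt nc^2-nc^4/2}\ge e^{b^2/4}=n^{9/4}.$$
Hence $I\ge n^2/C$. By (7), the range $\rho,s\le3\sqrt n$ contributes $O(1/n)$. By (6) and Proposition 3, the rest contributes at most $n^2e^{-n/2}$.

The largest real eigenvalue of $-M_o$ is $\sqrt n+O(1)$ in probability [15]. So, with probability tending to $1$, neither $s_i$ nor $s_i'$ vanishes on $[\rho_*,\infty)$ for any $i$. Since $s_i\to\infty$, the derivative is positive there. ∎

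## 5 The Rate at Which Singular Values Turn

Fix $0<\delta<1/2$. In this section constants may depend on $\delta$, and all estimates are uniform on
$$\mathcal R_\delta=\big\{0\le\rho\le(1-\delta)\sqrt n,\quad\delta\le s\le(2-\delta)\sqrt n,\quad\rho s\le3\sqrt n\log n\big\}.$$
Lemma 4 expresses $K$ through $w_0$ and $\nu$ through $w_2$. We compare the two by passing through $w_1$.

### 5.1 A second moment bound

The following lemma allows us to discard exceptional events. Its proof uses the standard duality for moments of characteristic polynomials (see, e.g., [6]).

**Lemma 8.** *If $|t|\le\rho$, $0\le s\le3\sqrt n$ and $|w|=1$, then $\mathbb E\,d_s(B_t;w)^2\le n^CZ^2$.*

*Proof.* Work in the exterior algebra with generators $\xi_i^a,\eta_i^a$, where $i\le N$ and $a\le4$. Put $\Xi^{ab}=\sum_i\xi_i^a\xi_i^b$, $\Theta^{ab}=\sum_i\eta_i^a\eta_i^b$ and
$$\Psi=\sum_{a,i,j}B_t[i,j]\,\xi_i^a\eta_j^a+s\,(\Xi^{12}+\Xi^{34}+\Theta^{12}+\Theta^{34}).$$
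The top coefficient of $e^\Psi$ is the Pfaffian of $\Psi$. By the singular value decomposition, it equals $d_s(B_t)^2$ up to a fixed sign.

A centered Gaussian two-form $\Psi_0$ satisfies $\mathbb Ee^{\Psi_0}=\exp(\frac12\mathbb E\Psi_0^2)$. For the random part of $\Psi$, we have $\frac12\mathbb E\Psi_0^2=-\sum_{a<b}\Xi^{ab}\Theta^{ab}$. We may therefore replace this part by
$$\sum_{a<b}\big(q_{ab}\Xi^{ab}-\bar q_{ab}\Theta^{ab}\big),$$
where the six $q_{ab}$ are independent standard complex Gaussians. The Pfaffian then factors into $N$ Pfaffians of size $8$.

Shift the integration contours of $\operatorname{Im}q_{12}$ and $\operatorname{Im}q_{34}$ by $is/2$. This replaces $s$ by $s/2$ in each factor and multiplies the modulus of the Gaussian density by $e^{s^2/2}$.

Let $\Gamma=\sum|q_{ab}|^2$, which has density $x^5e^{-x}/5!$. In each factor, the squared moduli of the entries above the diagonal sum to at most $2\Gamma+s^2+4\rho^2$. By the AM–GM inequality for the singular values, each factor has modulus at most $((2\Gamma+s^2+4\rho^2)/4)^2$. Thus, for all real $s$,
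$$\mathbb E\,d_s(B_t)^2\le e^{s^2/2}4^{-N}\,\mathbb E(\Gamma+s^2/2+2\rho^2)^{2N}\le e^{s^2+2\rho^2}4^{-N}(2N+5)!\le n^CZ^2.$$

Let $p(s)=\det(H_{B_t}-s)$. The squared Frobenius norm of the adjugate is $p'(s)^2-p(s)p''(s)$. By the Markov and Nikolskii inequalities for polynomials, this is at most $n^C\int_s^{s+1/n}p^2$. Since $Z$ varies by a bounded factor on that interval, the claim follows. ∎

### 5.2 The spectrum near a given height

Let $0\le t\le\min(\rho,\log^2n)$. We use the notation of Section 2.3 with
$$Y=B_t/\sqrt N,\qquad x=\rho/\sqrt N,\qquad E=s/\sqrt N.$$

Consider real $z$ with $|z|\le E+2N^{-1/2}$. Then $x|z|=O(N^{-1/2}\log N)$, and so $1-x^2-z^2/4\ge1/C$. For $\omega$ in a compact subset of the upper half-plane, equation (2) reads $\omega-z=\omega/(x^2-\omega^2)+O(1/N)$, or equivalently
$$\omega^2-z\omega+1-x^2=-zx^2/\omega+O(1/N)=O(N^{-1/3}).$$
The quadratic on the left has a simple root in the upper half-plane. The implicit function theorem and the uniqueness in (2) give
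$$\omega(z)=z/2+i\sqrt{1-x^2-z^2/4}+O(N^{-1/3}).\tag{9}$$
In particular, these $z$ lie in the bulk, and $\omega$, $\Pi$ and $\chi$ are uniformly Lipschitz near them.

For $l=0,1,2$, the numbers $w_l^T\Pi w_l$ are $1/(\Lambda_{11}-\omega)$, $\omega/(\Lambda_{11}^2-\omega^2)$ and $\omega/(x^2-\omega^2)$. Consequently,
$$w_l^T\Pi(E)w_l=-\frac{\theta_l}{\omega(E)}+O(N^{-1/3}),\qquad\theta_0=\theta_1=1,\quad\theta_2=1-\frac{\rho^2}n.\tag{10}$$

Let $\mathcal E$ be the event that Proposition 1 holds for $w_0,w_1,w_2$ with $\varepsilon=10^{-3}$.

**Lemma 9.** *Assume $\mathcal E$. Take a circle of radius $\eta\ge1/N$ with a diameter inside $[-E-2N^{-1/2},E+2N^{-1/2}]$. Suppose its two real points have distance at least $N^{-3}$ from the spectrum of $H_Y$. Then*
$$\oint|\operatorname{tr}G-2Nm|\,|dz|\le N^{2\varepsilon},\qquad\oint|w_l^T(G-\Pi)w_l|\,|dz|\le N^{2\varepsilon}\sqrt{\eta/N}.\tag{11}$$
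*Moreover, for $0\le\sigma\le E+N^{-1/2}$,*
$$\#\{j:\lambda_j\le\sigma\}=2N\mu([0,\sigma])+O(N^{2\varepsilon}).\tag{12}$$

*Proof.* Where $|\operatorname{Im}z|\ge1/N$, integrate (3). For $0<\operatorname{Im}z<1/N$, put $z_0=\operatorname{Re}z+i/N$, and let $g$ be either $\operatorname{tr}G/(2N)$ or $w_l^TGw_l$. The spectral theorem gives
$$|g(z)-g(z_0)|\le\Big(1+\frac1{N\operatorname{dist}(z,\operatorname{spec}H_Y)}\Big)\operatorname{Im}g(z_0).$$
Here $|g(z_0)|\le CN^\varepsilon$ by (3), and the distance is at least $\max(\operatorname{Im}z,N^{-3})/C$. The arcs near the real axis thus contribute $O(N^{\varepsilon-1}\log N)$ to $\oint|g|\,|dz|$. Since $m$ and $\Pi$ are bounded there, (11) follows.

For (12), apply Cauchy's formula on an admissible circle centered at $0$ with radius $\sigma+O(1/N)$. ∎

### 5.3 Rotating singular vectors

**Proposition 10.** *For $0\le t\le\min(\rho,\log^2n)$ and $l=0,2$,*
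$$J_t(w_l)=\big(1+O(n^{-1/30})\big)\,\theta_l\,J_t(w_1)+O(n^{-\infty}).$$

*Proof.* We have $d_s(B_t;w_l)=N^{-1/2}d_s(B_t)\,|w_l^TG(E)w_l|$. We average the last factor while keeping the singular values fixed.

*(i) The rotations.* Choose $\eta\in[N^{-9/10},2N^{-9/10}]$, as a function of the singular values alone, so that $E\pm\eta$ have distance at least $N^{-3}$ from all of them. Let $W=\{j:|\lambda_j-E|<\eta\}$ and $k=|W|$. Collect the singular vectors and values indexed by $W$ in $U_W$, $V_W$ and $\Sigma_W$.

For an orthogonal $k\times k$ matrix $R$, let $Y^R$ result from replacing $(U_W,V_W)$ by $(U_WR,V_WR)$. We call the set of all $Y^R$ the *orbit* of $Y$. Under Lebesgue measure, the two singular frames are independent and Haar distributed given the singular values. Hence replacing $Y$ by $Y^R$, with $R$ Haar distributed, preserves Lebesgue measure.

Let $\mathcal G$ be the union of the orbits that meet $\mathcal E$. In steps (ii) to (iv) we take $Y\in\mathcal E$. By (12), $k$ is of order $N^{1/10}$, we have $\tau_j=E+O(\eta)$ for $j\in W$, and some $\lambda_j$ lies within $N^{3\varepsilon-1}$ of $E$.

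*(ii) The density is almost constant on the orbit.* The density of $Y$ is proportional to $\exp(-N\|Y\|_F^2/2+N\operatorname{tr}\Lambda Y)$. Passing to $Y^R$ changes its logarithm by
$$N\operatorname{tr}\big[(V_W^T\Lambda U_W)(R\Sigma_WR^T-\Sigma_W)\big].$$
The second factor has trace zero and Frobenius norm at most $2\eta\sqrt k$. By (4), the first factor is within $O(kN^{\varepsilon-1/2})$ of $\chi(E)\,\mathrm{Id}$ in Frobenius norm. The change is therefore $O(N^{\varepsilon-1/4})$.

*(iii) The resolvent on the orbit.* The matrix $H_Y$ has eigenvalues $\lambda_{\pm j}=\pm\lambda_j$ and eigenvectors $(u_j,\pm v_j)/\sqrt2$. Let $q_{\pm j}$ be the coordinates of $w_l$ in this basis. Integrate $w_l^TG(z)w_l$ over the circle $|z-E|=\eta$, once against $dz$ and once against $dz/(z-E)$. By (11),
$$\sum_{j\in W}q_j^2=\frac{2\eta}\pi\Big(\operatorname{Im}w_l^T\Pi(E)w_l+O(N^{-1/25})\Big),$$
$$\sum_{j\notin W}\frac{q_j^2}{\lambda_j-E}=\operatorname{Re}w_l^T\Pi(E)w_l+O(N^{-1/25}).$$
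The second sum includes the negative indices.

A rotation affects the second sum only through the indices $-j$ with $j\in W$. Their total mass $\sum q_{-j}^2$ is invariant, and it is $O(\eta)$ by the same argument at $-E$. So these indices contribute $O(\eta/E)=O(N^{-2/5})$ everywhere on the orbit.

Write $-1/\omega(E)=a+ib$, so that $|a|\le C$ and $1/C\le b\le C$. By (10), everywhere on the orbit,
$$w_l^TG(E)w_l=\theta_l\,(a+b\zeta)+O(N^{-1/25})(1+|\zeta|),\qquad\zeta=\frac{2\eta}\pi\sum_{j\in W}\frac{\phi_j^2}{\lambda_j-E}.\tag{13}$$
Here $\phi$ is the unit vector in the direction of $R^T(q_j)_{j\in W}$. For Haar distributed $R$, it is uniform on $S^{k-1}$ for each $l$.

*(iv) Averaging.* The number $L=\mathbb E_\phi|a+b\zeta|$ depends only on the singular values, and not on $l$. Put $h_j=a+2\eta b/(\pi(\lambda_j-E))$. With independent standard normals $g_j$,
$$L=\frac1k\,\mathbb E\Big|\sum_{j\in W}h_jg_j^2\Big|\ge\frac{\max_j|h_j|}{Ck}\ge\frac{N^{-3\varepsilon}}C.$$
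The last step uses the singular value closest to $E$. It follows that $1+\mathbb E_\phi|\zeta|\le C(1+L)\le CN^{3\varepsilon}L$. By (13), the orbit average of $|w_l^TG(E)w_l|$ is $(1+O(N^{-1/30}))\,\theta_lL$.

Combine this with (i) and (ii), and treat the complement of $\mathcal G$ by Lemma 8 and the Cauchy–Schwarz inequality. For $l=0,1,2$, we obtain
$$J_t(w_l)=\big(1+O(N^{-1/30})\big)\,\theta_l\;\frac{\mathbb E[\mathbf 1_{\mathcal G}\,d_s(B_t)L]}{Z\sqrt N}+O(n^{-\infty}).$$
The claim follows by comparing with $l=1$. ∎

**Theorem 11 (Turning Rate).** *Uniformly on $\mathcal R_\delta$,*
$$K(\rho,s)=\big(1+O(n^{-1/30})\big)\sqrt{\frac2\pi}\,\exp\Big(-\frac{\rho^2s^2}{2(n-\rho^2)}\Big)\,\nu(\rho,s)+O(n^{-\infty}).$$

The factor in front of $\nu$ may be read as the number of turns per singular value and per unit of $\rho$. For $\rho s\ll\sqrt n$, it is the constant $\sqrt{2/\pi}$.

*Proof.* Compressing to $w_1^\perp$ deletes the first column of $B_t$, so $J_t(w_1)$ does not depend on $t$. Applying Proposition 10 twice gives, for $r\le r_0=n^{-1/2}\log^2n$,
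$$J_{\rho r}(w_2)=\big(1+O(n^{-1/30})\big)(1-\rho^2/n)\,J_0(w_0)+O(n^{-\infty}).$$
We insert this into Lemma 4(iii).

For $r>r_0$, the weight in that integral is at most $\exp(-\delta nr^2/2+3r\sqrt n\log n)=O(n^{-\infty})$. There $J_{\rho r}(w_2)\le n^C$ by Lemma 8, so this range is negligible.

For $r\le r_0$, we have $(1-r^2)^{(n-4)/2}=(1+O(n^{-1/2}))e^{-nr^2/2}$. The resulting Gaussian weight is centered at $c=\rho s/(n-\rho^2)=O(r_0/\log n)$. Hence
$$\frac{n-2}{2\pi}\iint_{r\le r_0}(1-r^2)^{\frac{n-4}2}e^{s\rho c+\rho^2r^2/2}\,db\,dc=\frac{1+O(n^{-1/2})}{1-\rho^2/n}\exp\Big(\frac{\rho^2s^2}{2(n-\rho^2)}\Big).$$
The factors $1-\rho^2/n$ cancel. Divide by the exponential, which is at least $1$, and use Lemma 4(i). ∎

## 6 Counting the Turning Points Between a Plain and a Residual Layer

### 6.1 The asymptotic count

**Theorem 12 (Number of Turning Points).** *Let $M_o$ be an $n\times n$ Gaussian matrix, and let $k_n$ be as in (1). Uniformly over all axis-parallel rectangles $\mathcal Q\subset[0,\infty)\times(0,\infty)$, bounded or not,*
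$$\mathbb E\,T(\mathcal Q)=\iint_{\mathcal Q}k_n(\rho,s)\,d\rho\,ds+o(n).\tag{14}$$
*In particular,*
$$\mathbb E\,T(\{\rho\ge0\})=\frac n\pi\big(\log(32n)+\gamma-3\big)+o(n).\tag{15}$$

*Proof.* *(i) The total mass of $k_n$.* Substitute $\rho=x\sqrt n$ and $s=2y\sqrt{n(1-x^2)}$, and then $p=xy$. This gives
$$\iint k_n=4\sqrt2\,(n/\pi)^{3/2}\int_0^1\psi(p)\,e^{-2np^2}dp,\qquad\psi(p)=\int_p^1(1-x^2)\sqrt{1-p^2/x^2}\;\frac{dx}x.$$
The function $\psi(p)-\log(2/p)$ is bounded and tends to $-3/2$ as $p\to0$. With $g$ standard normal, it follows that
$$\iint k_n=\frac{2n}\pi\Big(\mathbb E\log\frac{4\sqrt n}{|g|}-\frac32+o(1)\Big).$$
Since $\mathbb E\log|g|=-(\gamma+\log2)/2$, this is the right side of (15). It remains to prove (14).

*(ii) Inside $\mathcal R_\delta$.* Fix $\rho$, and let $\mu$ correspond to $t=0$. By interlacing and (12),
$$\int_0^s\nu(\rho,s')\,ds'=2N\mu([0,s/\sqrt N])+O(n^{2\varepsilon}).$$
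By (9), the main term has derivative $(1+O(n^{-1/3}))\,\pi^{-1}\sqrt{4n-4\rho^2-s^2}$.

The section of $\mathcal Q\cap\mathcal R_\delta$ at $\rho$ is an interval. On it, the exponential in Theorem 11 is monotone and bounded by $1$. Integrating by parts in $s$, and then integrating over $\rho$, we find
$$\iint_{\mathcal Q\cap\mathcal R_\delta}(K-k_n)=O\big(n^{29/30}\log n+n^{1/2+2\varepsilon}\big)=o(n).$$

*(iii) Outside $\mathcal R_\delta$.* The following sets cover the complement. In the bounds on their contributions to $\iint K$, the constant $C$ is absolute.

- The set where $\rho>(1+\delta)\sqrt n$ or $s>(2+\delta)\sqrt n$ contributes $o(1)$. This follows from Corollary 7, and from (6) with Proposition 3 and the norm bound.
- The strip $|\rho-\sqrt n|\le\delta\sqrt n$ contributes at most $C\delta n$. Sum (7) over integers $a\ge0$ and integrate over $\rho$.
- The strip $|s-2\sqrt n|\le\delta\sqrt n$ contributes at most $C\delta n+o(n)$. Integrating (7) over $\rho$ gives $Cn/a$ for each unit interval of heights.
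- The set where $s<\delta$ and $\rho\le(1-\delta)\sqrt n$ contributes at most $C\delta n+o(1)$. The probability in (8) is $O(n^{-\infty})$ there, by (12) and interlacing.
- The set where $\rho\le\sqrt n$, $s\le2\sqrt n$ and $\rho s>3\sqrt n\log n$ contributes $o(1)$, by (7).

The same bounds hold for $k_n$. Indeed, $k_n\le C\sqrt n\,e^{-\rho s/\sqrt n}$, and $k_n$ vanishes for $\rho\ge\sqrt n$ or $s\ge2\sqrt n$. The error in (14) is therefore at most $C\delta n+o(n)$. Let $\delta\to0$. ∎

**Corollary 13 (Location of the Turning Points).** *For fixed $0<a<b\le\infty$,*
$$\frac1n\,\mathbb E\,T\big(\{a\le\rho/\sqrt n\le b\}\big)\to\frac2\pi\int_a^b\Big(\frac1x-x\Big)_+dx,$$
$$\frac1n\,\mathbb E\,T\big(\{\rho\ge0,\ a\le s/\sqrt n\le b\}\big)\to\frac1\pi\int_a^b\frac{\sqrt{(4-y^2)_+}}{y}\,dy.$$
*If $a_n\to\infty$ and $a_n=o(\sqrt n)$, then*
$$\frac1n\,\mathbb E\,T\big(\{a_n\le\rho\le2a_n\}\big)\to\frac{2\log2}\pi.$$

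*Proof.* In (14), replace the unconstrained variable by $\rho s/\sqrt n$ and apply dominated convergence. ∎

The first limit shows that the threshold $\sqrt n$ in Corollary 7 is sharp for the expected count.

### 6.2 Consequences

**Residual layers.** For absolute value activations, the matrix studied in [16] is $(D_1W_1+\rho\,\mathrm{Id})D$, where $D_1$ and $D$ are fixed diagonal sign matrices. Let $W_1$ have independent $\mathcal N(0,\sigma^2)$ entries. As functions of $\rho$, the singular values then have the joint law of $\sigma s_i(\rho/\sigma)$.

Suppose $\sigma\le n^{-1/2}$, which includes the initializations considered in [16]. Then the expected number of turning points between the plain layer and the residual layer is given by (15). To this accuracy, smaller weights do not reduce the count. They only move the turning points to smaller values of $\rho$.

**Matrix nearness.** The critical points of $\|M_o-s\,vu^T\|_F^2$ over $s>0$ and orthonormal $u,v$ are exactly the solutions of (5). Thus $\mathbb E\,T$ is the average Euclidean distance degree [9] of the variety of rank-one matrices with trace zero. By the symmetry $M_o\mapsto-M_o$,
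$$\mathbb E\,T=\frac{2n}\pi\big(\log(32n)+\gamma-3\big)+o(n).$$
In many random algebraic problems, the mean number of real solutions is comparable to the square root of the maximal number [5,10]. Here the maximum is $n(n-1)$, and the mean exceeds its square root by a factor asymptotic to $(2/\pi)\log n$.

## 7 Conclusions

We have quantified the oscillation of the singular values along the path from a plain layer to a residual one. For Gaussian weights, they reverse direction about $\pi^{-1}n\log n$ times in expectation, at an explicit local rate. They all become increasing just after the skip strength passes the spectral radius of the weights.

Our counts are expectations, and we have not shown that the number of turning points concentrates. The results also concern a single dense Gaussian weight matrix. ReLU patterns and products of several layers lead to different ensembles, for which the count remains open.
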